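# A Variance Analysis of Metropolis Light Transport with Large Steps and Multiscale Mutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ashikhmin, Premože, Shirley and Smits argued that the variance of a pixel in Metropolis Light Transport is $\Theta(1/N)$ for $N$ paths. This can fail. We give replacement bounds that hold at every $N$ and need neither reversibility nor a spectral gap. Suppose that the chain starts in equilibrium, the average luminance is known, and large steps are taken with probability $\beta>0$. Then the total image variance is at most $4/\beta$ times that of the unstratified path tracer that supplies the large steps, and this constant is optimal. For reversible chains with bounded proposal densities we find the exact order of the variance, which is $\Theta(1/N)$ only if the path tracer has finite variance. Mutations at all scales overcome this limit. In a finite-dimensional sample space they give $\Theta(1/N)$ for integrands with a nondegenerate, integrable power singularity along a submanifold. For an inverse-square point singularity in three dimensions, path tracing has infinite variance and bounded proposals give only $\Theta(N^{-1/2})$.

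## 1 Introduction

Metropolis Light Transport (MLT) [16] forms an image by counting the visits of a Markov chain of light paths to each pixel. Ashikhmin et al. [2] analyzed the resulting estimate $\hat L$ of a pixel luminance $L$ and arrived at

$$V(\hat L)\le \frac{\overline LQL}{N}\Big\{1+\frac{2q}{1-q}\Big\}.\tag{1}$$

Here $\overline L$ is the average luminance, $Q$ is the number of pixels, and $q$ is the correlation between successive hits on the pixel. They concluded that the variance is $\Theta(1/N)$. Their equation (4), however, treats the sequence of hits and misses as a Markov chain, which in general it is not. As we show, both (1) and the rate can fail.

This paper repairs the bound, identifies when the rate holds for the usual mutations, and extends the rate to scenes on which path tracing has infinite variance. Section 2 fixes the setting and reviews earlier bounds. Section 3 treats general mutations and gives a valid form of (1). Section 4 adds large steps. It proves the optimal factor $4/\beta$ relative to unstratified path tracing, and finds the exact rate for reversible chains with bounded proposal densities. Section 5 adds mutations at all scales in a finite-dimensional sample space. For nondegenerate integrable power singularities, it recovers the bound $\overline LQL/N$ up to a constant and a logarithmic factor that does not depend on $N$. These three sections assume an equilibrium start and a known $\overline L$. Section 6 accounts for start-up, and Section 7 discusses the results.

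## 2 Comparison between MLT and previously analyzed chains

A path tracer draws paths from a distribution $\nu$ on a standard Borel space $\Omega$ and assigns each a contribution $f\ge0$. We assume $0<\overline L=\int f\,d\nu<\infty$ and put

$$w=f/\overline L,\qquad d\mu=w\,d\nu .$$

The pixels partition $\Omega$. For the pixel $A$ under study, write

$$\pi=\mu(A),\qquad L=\overline LQ\pi,\qquad h=1_A-\pi,\qquad v=\pi(1-\pi).$$

Statements about a single pixel assume $0<\pi<1$. Norms and inner products are those of $L^2(\mu)$.

MLT generates a Markov chain $s_0,s_1,\dots$ and returns

$$\hat L=\frac{\overline LQX}{N},\qquad X=\sum_{n=0}^{N-1}1_A(s_n).$$

Until Section 6, $s_0$ has law $\mu$. Step $n$ may use any kernel $P_n$ that preserves $\mu$, and $\Gamma_n$ denotes the law of $(s_{n-1},s_n)$. We call the chain *reversible* if all the $P_n$ equal one kernel $P$ satisfying detailed balance.

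The unstratified path tracer averages $Qf1_A$ over $N$ independent draws from $\nu$. With $M_A=\int_Aw\,d\mu$, its estimate has variance

$$V(\hat L^{\rm PT})=\overline L^2Q^2(M_A-\pi^2)/N .$$

All its pixels have finite variance exactly when $M=\int w\,d\mu$ is finite.

A *large step* [8] proposes $y\sim\nu$ from the current path $x$ and accepts it with probability $\min(1,w(y)/w(x))$. Large steps alone form the independence sampler. For that chain, Deligiannidis and Lee [3] characterized the functions with finite asymptotic variance and gave explicit bounds. Andrieu et al. [1] and Deligiannidis et al. [4] give polynomial convergence bounds when $w$ is unbounded. These are the closest results to Section 4. The new points there are the optimal comparison at every $N$ with arbitrary additional mutations, and the exact order of the variance when $M=\infty$.

For general chains, the usual finite-sample bounds require a spectral gap [14] or drift and minorization conditions [9]. Randomized step sizes appear already in the perturbations of [8,16], and have recently been analyzed in [7,13]. I know of no earlier proof that they restore the rate $1/N$ on singular integrands. The chains that do so in Section 5 need not have a spectral gap.

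## 3 Correlated Analysis

The correlation $q$ measures the average rate at which the chain crosses the boundary of the pixel. For an upper bound we use the harmonic average instead.

Let $\Lambda$ be the set of pairs of paths with exactly one member in $A$, so that $(\mu\otimes\mu)(\Lambda)=2v$. Suppose that $\Gamma_n\ge p(x,y)\,\mu\otimes\mu$ for all $n$, where $p\ge0$ and $1/p$ is integrable on $\Lambda$. Define $q^*$ by

$$\frac1{1-q^*}=\frac1{2v}\int_\Lambda\frac{d(\mu\otimes\mu)}{p}.$$

**Theorem 1** *For every $N$,*

$$V(X)\le v\Big\{1+(N-1)\frac{1+q^*}{1-q^*}\Big\}.\tag{2}$$

*In particular, (1) holds with $q^*$ in place of $q$ whenever $q^*\ge0$. For a reversible chain,*

$$\liminf_{N\to\infty}\frac{V(X)}N\ge v\Big\{1+\frac{2q}{1-q}\Big\}.\tag{3}$$

Inequality (3) is classical [11, Section 9.2]. It shows that the formula for $V(X)$ in [2] is asymptotically a lower bound. If $\Gamma_n$ has constant density $p$ on $\Lambda$, then $q=q^*$ and the two bounds meet.

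### Proof of the bounds for general mutations

All our upper bounds come from one lemma.

**Definition 1** *Let $g$ be bounded with $\int g\,d\mu=0$. A* flow *for $g$ is a finite signed measure $\Phi$ on $\Omega\times\Omega$ with marginals $g\mu$ and $-g\mu$. The* energy *of a finite signed measure $\Phi$ relative to a finite measure $\Gamma$ is*

$$\mathcal E(\Phi,\Gamma)=\sup_{\psi\text{ bounded}}\Big(2\int\psi\,d\Phi-\int\psi^2d\Gamma\Big).$$

The energy equals $\int\theta^2d\Gamma$ if $\Phi=\theta\Gamma$, and is infinite if $\Phi$ has no density. It decreases as $\Gamma$ increases. As a supremum of linear expressions, it is subadditive under sums and averages of pairs $(\Phi,\Gamma)$.

**Lemma 1** *Suppose that, for each $n$, $g$ has a flow of energy at most $e<\infty$ relative to $\Gamma_n$. Then*

$$V\Big(\sum_{n=0}^{N-1}g(s_n)\Big)\le\|g\|^2+(N-1)(e-\|g\|^2)\le Ne .$$

The proof combines the forward–backward martingale decomposition of Lyons and Zheng [10] (see also Wu [17]) with the use of flows familiar from eigenvalue bounds [5].

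**Proof.** Let $\theta_n$ be the density of the $n$th flow, evaluated at $(s_{n-1},s_n)$. The conditions on the marginals say that

$$E(\theta_n\mid s_{n-1})=g(s_{n-1}),\qquad E(\theta_n\mid s_n)=-g(s_n).$$

In particular $e\ge\|g\|^2$. Put

$$F=g(s_0)+\sum_{n=1}^{N-1}\big(g(s_{n-1})-\theta_n\big),\qquad F^*=g(s_{N-1})+\sum_{n=1}^{N-1}\big(g(s_n)+\theta_n\big).$$

By the Markov property, the terms of $F$ are martingale differences in forward time, and those of $F^*$ are martingale differences in backward time. Each term under a summation sign has second moment $E\theta_n^2-\|g\|^2$. Hence $EF^2$ and $E(F^*)^2$ are both at most $\|g\|^2+(N-1)(e-\|g\|^2)$. The sum in the lemma equals $(F+F^*)/2$, so it obeys the same bound. □

**Proof of Theorem 1.** The measure $(h(x)-h(y))\,\mu\otimes\mu$ is a flow for $h$. Its energy relative to $p\,\mu\otimes\mu$ is $2v/(1-q^*)$, so Lemma 1 gives (2).

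For a reversible chain, the spectral theorem gives

$$V(X)=v\int\varphi_N\,d\zeta,\qquad \varphi_N(\lambda)=\sum_{i,j=0}^{N-1}\lambda^{|i-j|}\ge0,\tag{4}$$

where $\zeta$ is a probability measure on $[-1,1]$ with mean $q$. The functions $\varphi_N/N$ converge to the convex function $(1+\lambda)/(1-\lambda)$. Fatou's lemma and Jensen's inequality give (3). □

## 4 Large-Step Analysis

We now assume that each step is a large step with probability $\beta>0$, and otherwise is an arbitrary $\mu$-preserving mutation. We can then take

$$p(x,y)=\frac{\beta}{\max(w(x),w(y))}.\tag{5}$$

**Theorem 2** *For every $N$,*

$$V(\hat L)\le\frac{2\overline L^2Q^2}{\beta N}\big\{(1-\pi)M_A+\pi M_{\Omega\setminus A}\big\},\tag{6}$$

*and, summing over the pixels,*

$$\sum_iV(\hat L_i)\le\frac4\beta\sum_iV(\hat L_i^{\rm PT}).\tag{7}$$

*For every $\beta$, the constants $2$ and $4$ are the best possible.*

These bounds are uninformative when $M=\infty$. In general the rate is governed by

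$$G(N)=\int\min(1,w/N)\,d\mu .$$

Say that the chain has *bounded proposals* if every mutation is a Metropolis–Hastings step whose proposal density relative to $\nu$ is at most a constant $K_0$. This includes Gaussian perturbations of fixed width, and the perturbations of [8], applied to all coordinates of a finite-dimensional sample space. The probability of leaving $x$ is then at most

$$\int K_0\frac{w(y)}{w(x)}\,\nu(dy)=\frac{K_0}{w(x)}.\tag{8}$$

**Theorem 3** *With large steps, $V(\hat L)=\Omega(1/N)$ and $V(\hat L)\le(4/\beta)\overline L^2Q^2G(N)$. If the chain is also reversible and has bounded proposals, then*

$$V(\hat L)=\Theta(G(N)).$$

*For such a chain, $V(\hat L)=\Theta(1/N)$ if and only if $M<\infty$.*

Since $q<1$ for any chain with large steps, every such reversible chain with bounded proposals and $M=\infty$ violates (1).

### Proof of the comparison with path tracing

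**Proof of Theorem 2.** Assume $M<\infty$, since otherwise both right sides are infinite. By (5) and Lemma 1,

$$V(X)\le\frac N\beta\int_\Lambda\max(w(x),w(y))\,d(\mu\otimes\mu).\tag{9}$$

Bounding the maximum by the sum gives (6).

For (7), put $\kappa=\sum_i\pi_i^2$. Define $Z(x)\in[0,1]$ by letting $1-Z(x)$ be the $\mu$-measure of the paths $y$ outside the pixel of $x$ with $w(y)<w(x)$, ties being counted with weight $1/2$. By symmetry $\int(1-Z)\,d\mu=(1-\kappa)/2$, so

$$\int Z\,d\mu=\frac{1+\kappa}2\ge\sqrt\kappa .$$

Since $\int w^{-1}d\mu\le1$, the Cauchy–Schwarz inequality gives

$$\int wZ\,d\mu\ge\Big(\int\sqrt Z\,d\mu\Big)^2\ge\Big(\int Z\,d\mu\Big)^2\ge\kappa .$$

An ordered pair of paths in different pixels belongs to exactly two of the sets $\Lambda_i$. Summing (9) therefore yields

$$\sum_iV(X_i)\le\frac{4N}\beta\int w(1-Z)\,d\mu\le\frac{4N}\beta(M-\kappa).\tag{10}$$

The total variance of path tracing is $\overline L^2Q^2(M-\kappa)/N$, which proves (7).

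For optimality, take two pixels with one path each, and let $\mu(A)=\pi$ and $\nu(A)=\epsilon<\pi$. Let the chain stay where it is whenever it does not attempt a large step. Then $q=q^*=1-\beta\epsilon/\pi$, so for both pixels

$$\lim_{N\to\infty}V(X)/N=v\Big(\frac{2\pi}{\beta\epsilon}-1\Big).$$

Here $M_A=\pi^2/\epsilon$, while $M_{\Omega\setminus A}$ stays bounded as $\epsilon\to0$. Letting $N\to\infty$ and then $\epsilon\to0$, the ratio of the two sides of (6) tends to $1$, and that of (7) tends to $1-\pi$. Finally let $\pi\to0$. □

### Proof of the exact rate

**Proof of Theorem 3.** *Upper bound.* We truncate pairs of paths as in [1, Proposition 28]. Let $R=\{(x,y):\max(w(x),w(y))\le N\}$, and put

$$h_1(x)=\int(h(x)-h(y))1_R(x,y)\,\mu(dy),\qquad h_2=h-h_1 .$$

The measure $(h(x)-h(y))1_R\,\mu\otimes\mu$ is a flow for $h_1$ of energy at most $(2/\beta)\int_{w\le N}w\,d\mu$. Also $\|h_2\|^2\le(\mu\otimes\mu)(R^c)\le2\mu\{w>N\}$. Apply Lemma 1 to $h_1$ and the trivial bound $N^2\|h_2\|^2$ to $h_2$. This gives

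$$V(X)\le\frac{4N}\beta\int_{w\le N}w\,d\mu+4N^2\mu\{w>N\}\le\frac4\beta N^2G(N).$$

*Lower bound of order $1/N$.* The paths $s_n$ with $n$ odd and $n\le N-2$ are conditionally independent given the others. Hence

$$V(X)\ge\sum_{n\text{ odd},\ n\le N-2}E\,V(h(s_n)\mid s_{n-1},s_{n+1}).$$

The law of three consecutive paths dominates $p(x,y)p(y,y')\,\mu^{\otimes3}$. So each term is at least

$$\iint\Big[\min_{c\in\mathbb R}\int(h(y)-c)^2p(x,y)p(y,y')\,\mu(dy)\Big]\mu(dx)\mu(dy').$$

This number does not depend on $n$. It is positive because $p>0$ and $h$ is not constant. Thus $V(X)=\Omega(N)$.

*Lower bound of order $G(N)$.* Fix $\lambda\in[0,1]$ and split $\{0,\dots,N-1\}$ into blocks by cutting each gap independently with probability $1-\lambda$. Then $\varphi_N(\lambda)$ is the expected sum of the squared block lengths. The Cauchy–Schwarz and Jensen inequalities give

$$\varphi_N(\lambda)\ge E\frac{N^2}{\#\text{blocks}}\ge\frac{N}{1/N+1-\lambda}.$$

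For $\lambda<0$ the last expression is at most $N$. With $T=(1+1/N)I-P$, equation (4) therefore gives

$$V(X)+Nv\ge N\langle h,T^{-1}h\rangle .$$

Let $u=h\min(w,N)$ and $H=\langle h,u\rangle$. By reversibility and (8),

$$\langle u,Tu\rangle=\frac{\|u\|^2}N+\frac12E\big(u(s_0)-u(s_1)\big)^2\le H+2\int u^2\frac{K_0}w\,d\mu\le(1+2K_0)H .$$

Since $H^2\le\langle h,T^{-1}h\rangle\langle u,Tu\rangle$, we obtain

$$V(X)+Nv\ge\frac{NH}{1+2K_0}\ge\frac{\min(\pi,1-\pi)^2}{1+2K_0}\,N^2G(N).$$

The term $Nv$ is $O(V(X))$ by the preceding lower bound, so $V(X)=\Omega(N^2G(N))$. The last assertion follows because $NG(N)$ increases to $M$. □

## 5 Multiscale Analysis

By (8), a bounded proposal leaves the chain stuck near a singularity. We now show that mutations at all scales let it escape in stages.

Let $\Omega$ be the torus $[0,1)^d$ and let $\nu$ be Lebesgue measure, also written $|\cdot|$. This is the primary sample space of [8] for paths built from $d$ random numbers. Let $D_0=[0,1)^d$, and obtain the box $D_{j+1}$ from $D_j$ by halving one side, taking the coordinates in cyclic order. The *level-$j$ mutation* proposes

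$$y=x+U-U'\pmod 1,\qquad U,U'\text{ independent and uniform in }D_j,$$

and accepts with probability $\min(1,w(y)/w(x))$. Level $0$ is a large step. We assume that each step uses level $j$ with probability $c_j>0$. Any remaining probability may go to arbitrary $\mu$-preserving mutations.

For each shift $z\in\Omega$, the tilings by copies of $D_j$ with a corner at $z$ form nested grids. For a cell $C$ with $\mu(C)>0$, define the acceptance rates of a uniform proposal in $C$:

$$\rho_C(x)=\frac1{|C|}\int_C\min\Big(1,\frac{w(y)}{w(x)}\Big)dy,\qquad a_C=\frac1{\mu(C)}\int_C\rho_C\,d\mu .$$

Let $C_j$ be the level-$j$ cell containing $x$, and abbreviate $a_j=a_{C_j}$ and $\rho_j=\rho_{C_j}(x)$. For $\mu$-almost every $x$, set

$$\tau_z(x)=\min_{J\ge0}\Big\{\frac1{c_Ja_J\rho_J}+\sum_{j<J}\frac2{c_ja_ja_{j+1}}\Big\},\qquad \frac1{\tau(x)}=\int_\Omega\frac{dz}{\tau_z(x)}.\tag{11}$$

The expression in braces is the cost of leaving $x$ at level $J$ and then climbing to level $0$. It is at least $J+1$, and is finite for $J=0$, so the minimum is attained.

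**Theorem 4** *Suppose $\int\tau\,d\mu<\infty$. For every bounded $g$ with mean zero and every $N$,*

$$V\Big(\sum_{n=0}^{N-1}g(s_n)\Big)\le4N\int g^2\tau\,d\mu .$$

*In particular, $V(\hat L)=\Theta(1/N)$.*

The function $\tau$ can be far smaller than $w$. Let $S\subset\Omega$ be a nonempty finite union of compact smooth submanifolds of codimension $k\ge1$; for $k=d$ this is a finite set. Measure distances in the maximum norm. Fix $0<\gamma<k$ and $0\le\epsilon\le1/2$, and put $\delta(x)=\operatorname{dist}(x,S)+\epsilon$. We say that $w$ has a *nondegenerate singularity of order $\gamma$* if, for some constant $K$:

- **(S1)** $w\le K\delta^{-\gamma}$.
- **(S2)** Every ball centered on $S$ with positive radius $r\in[\epsilon,1/2]$ contains a set of volume at least $r^d/K$ on which $w\ge r^{-\gamma}/K$.

No continuity is required, and $w$ may vanish on large sets, as it does in shadow. The parameter $\epsilon$ models the size of a light source.

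**Theorem 5** *Assume (S1) and (S2).*

*(a) If $c_j\ge c/(j+1)^2$ for some $c>0$, then $\int\tau\,d\mu<\infty$ and $V(\hat L)=\Theta(1/N)$. For every $N$,*

$$V(\hat L)\le K'\,\frac{\overline LQL}N\,\log^{4d+3}\frac e\pi ,$$

*where $K'$ depends only on $d,S,\gamma,K,c$, and not on $\epsilon$ or the pixel.*

*(b) Let $\epsilon=0$. Path tracing has infinite total variance exactly when $\gamma\ge k/2$. Every reversible chain with large steps and bounded proposals has*

$$V(\hat L)=\begin{cases}\Theta(1/N),&\gamma<k/2,\\ \Theta(\log N/N),&\gamma=k/2,\\ \Theta(N^{1-k/\gamma}),&\gamma>k/2.\end{cases}$$

### Proof of the acceptance-rate bound

We build a flow that passes through the nested cells, in the manner of the chaining arguments used for weighted Poincaré inequalities (compare [6]). Cells with $\mu(C)=0$ are ignored.

**Proof of Theorem 4.** For uniform $z$, the position of $x$ in its level-$j$ cell is uniform. The level-$j$ proposal can thus be made by drawing $z$ and then resampling uniformly in that cell. Writing $j(C)$ for the level of $C$, we have

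$$\Gamma_n\ge\int dz\sum_Cc_{j(C)}\Gamma_C,\qquad \Gamma_C=1_{C\times C}\,\frac{\min(w(x),w(y))}{|C|}\,dx\,dy.\tag{12}$$

*One cell.* On $C$ put

$$m_C(x)=\frac1{|C|}\int_C\min(w(x),w(y))\,dy=w(x)\rho_C(x),\qquad \sigma_C=\frac{m_C}{\mu(C)a_C},$$

and extend both by zero. Then $\sigma_C$ is a probability density. Since $m_C\le\min(w,\mu(C)/|C|)$,

$$m_C(x)m_C(y)\le\min(w(x),w(y))\,\frac{\mu(C)}{|C|},\qquad\text{so}\qquad \Gamma_C\ge\mu(C)a_C^2\,\sigma_C\otimes\sigma_C .$$

This is the minorization of [3, Lemma 3], applied within a cell.

For an integrable function $\xi$ vanishing outside $C\cap\{w>0\}$, the measure $\xi\otimes\sigma_C-\sigma_C\otimes\xi$ has marginals $\pm\big(\xi-(\int\xi)\sigma_C\big)$. Its density relative to $\sigma_C\otimes\sigma_C$ is $(\xi/\sigma_C)(x)-(\xi/\sigma_C)(y)$. Therefore

$$\mathcal E(\xi\otimes\sigma_C-\sigma_C\otimes\xi,\ \Gamma_C)\le\frac{2}{\mu(C)a_C^2}\int\frac{\xi^2}{\sigma_C}\,dx=\frac2{a_C}\int\frac{\xi^2}{m_C}\,dx.\tag{13}$$

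*The flow.* Fix $z$. Let $J(x)$ be the smallest minimizer in (11), and put $g_z=g\tau/\tau_z$, so that $\int g_z\,dz=g$. For a cell $C$ of level $j$ define

$$b_C=\int_{C\cap\{J\ge j\}}g_z\,d\mu,\qquad \xi_C=g_zw\,1_{C\cap\{J=j\}}+\sum_{C'}b_{C'}\sigma_{C'},$$

where $C'$ runs over the two halves of $C$. Then $\int\xi_C\,dx=b_C$. Because $J+1\le\tau_z$,

$$\sum_C\int|\xi_C|\,dx\le\int|g_z|(J+1)\,d\mu\le\int|g|\tau\,d\mu<\infty .$$

Let $\Phi_C=\xi_C\otimes\sigma_C-\sigma_C\otimes\xi_C$. The sum of the $\Phi_C$ converges absolutely, and its first marginal telescopes:

$$\sum_C(\xi_C-b_C\sigma_C)=g_zw-b_\Omega\sigma_\Omega .$$

The density $\sigma_\Omega$ does not depend on $z$, and $\int b_\Omega\,dz=\int g\,d\mu=0$. Hence the antisymmetric measure $\Phi=\int dz\sum_C\Phi_C$ is a flow for $g$.

*Its energy.* On a half $C'$ of $C$ we have $m_C\ge m_{C'}/2$. Together with the Cauchy–Schwarz inequality this gives

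$$\int\frac{\sigma_{C'}^2}{m_C}\,dx\le\frac2{\mu(C')a_{C'}},\qquad b_{C'}^2\le\mu(C')\int_{C'\cap\{J>j\}}g_z^2\,d\mu .$$

The two halves are disjoint, so (13) yields

$$\mathcal E(\Phi_C,c_j\Gamma_C)\le\frac4{c_ja_C}\Big\{\int_{C\cap\{J=j\}}\frac{g_z^2}{\rho_C}\,d\mu+\sum_{C'}\frac2{a_{C'}}\int_{C'\cap\{J>j\}}g_z^2\,d\mu\Big\}.$$

By (11), these bounds sum over $C$ to $4\int g_z^2\tau_z\,d\mu$. Averaging over $z$ and using (12) gives $\mathcal E(\Phi,\Gamma_n)\le4\int g^2\tau\,d\mu$. Lemma 1 proves the upper bound. Theorem 3, with $\beta=c_0$, supplies the lower bound for $V(\hat L)$. □

### Proof of the rates for singular integrands

**Proof of Theorem 5.** Implied constants depend only on $d,S,\gamma,K,c$. All sides of $D_j$ lie in $[r_j,2r_j]$, where $r_j=2^{-\lceil j/d\rceil}$. Since $S$ has codimension $k$, the points of a level-$j$ cell within distance $t\le r_j$ of $S$ have volume $\lesssim t^kr_j^{d-k}$. Summing over dyadic values of $t$ and using (S1) and $\gamma<k$, we find

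$$\mu(C)\lesssim r_j^{d-\gamma}\quad\text{for every level-}j\text{ cell},\qquad \mu\{\delta<t\}\lesssim t^{k-\gamma}.\tag{14}$$

(a) Fix $x$ with $w(x)>0$ and $\delta=\delta(x)>0$. Put

$$\ell=1+d\log_2(1/\delta),\qquad \eta=\frac1{4d\ell}.$$

We claim that

$$\tau(x)\lesssim\ell^{4d+3}.\tag{15}$$

If $\eta<2\delta$, then $\delta$ is bounded below in terms of $d$, so $w(x)\lesssim1$. Condition (S2) with $r=1/2$ gives $a_0\gtrsim1$ and $\rho_0\gtrsim1$. Choosing $J=0$ proves (15) in this case.

Otherwise, let $J$ be the largest index with $\eta r_J\ge2\delta$. Then $J+1\le\ell$ and $\eta r_J<4\delta$. Call $z$ *good* if $C_j$ contains the ball of radius $\eta r_j$ about $x$ for every $j\le J$. Each level fails with probability at most $2d\eta$, so at least half of all shifts are good.

Fix a good shift and a level $j\le J$. The cell $C_j$ contains the ball of radius $\eta r_j/2\ge\delta\ge\epsilon$ about a point of $S$ nearest to $x$. By (S2) it contains a set $E_j$ with

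$$|E_j|\gtrsim\eta^dr_j^d,\qquad w\gtrsim(\eta r_j)^{-\gamma}\ge r_j^{-\gamma}\ \text{ on }E_j .$$

With (14), this gives

$$a_j=\frac{\iint_{C_j\times C_j}\min(w(y),w(y'))\,dy\,dy'}{|C_j|\,\mu(C_j)}\gtrsim\frac{|E_j|^2r_j^{-\gamma}}{r_j^d\,r_j^{d-\gamma}}\gtrsim\eta^{2d}.$$

On $E_J$ we have $w\gtrsim\delta^{-\gamma}\gtrsim w(x)$, so $\rho_J\gtrsim\eta^d$. Consequently

$$\tau_z(x)\lesssim\eta^{-4d}\sum_{j\le J}(j+1)^2\lesssim\ell^{4d+3}$$

for at least half of all shifts. Taking the harmonic mean over $z$ proves (15).

By (14), $\ell$ has an exponential tail under $\mu$. Hence $\int\tau\,d\mu\lesssim1$. Splitting $A$ according to whether $\ell$ exceeds a large multiple of $\log(e/\pi)$ gives

$$\int_A\tau\,d\mu\lesssim\pi\log^{4d+3}(e/\pi).$$

Since $h^2\le1_A+\pi^2$, Theorem 4 proves (a).

(b) For large $t$, condition (S1) gives $\nu\{w>t\}\lesssim t^{-k/\gamma}$. For the reverse inequality, apply (S2) to $\gtrsim r^{k-d}$ disjoint balls centered on $S$, of radius $r=(2Kt)^{-1/\gamma}$. Thus $\nu\{w>t\}=\Theta(t^{-k/\gamma})$. Now

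$$M=\int_0^\infty2t\,\nu\{w>t\}\,dt,\qquad G(N)=\int_0^N\frac{2t}N\,\nu\{w>t\}\,dt+\int_N^\infty\nu\{w>t\}\,dt .$$

Evaluating these integrals and applying Theorem 3 proves (b). □

## 6 Start-up weighting

In practice neither $\overline L$ nor a sample from $\mu$ is available. The remedy of Veach and Guibas [16], with a single chain, is to draw $N_0$ paths from $\nu$, choose $s_0$ among them with probability proportional to $f$, and replace $\overline L$ by their average contribution. If that average is zero, the estimate is zero. Call the result $\hat L^{\rm VG}$.

**Theorem 6** *Suppose that large steps have probability $\beta>0$ and that $M<\infty$. Then $\hat L^{\rm VG}$ is unbiased, and*

$$\sum_iV(\hat L_i^{\rm VG})\le\Big(\frac4{\beta N}+\frac1{N_0}\Big)\overline L^2Q^2(M-\kappa),\qquad \kappa=\sum_i\pi_i^2 .$$

**Proof.** Let $W$ be the average of $w$ over the initial paths, so that $\hat L^{\rm VG}=W\hat L$. By symmetry among those paths, for bounded $F$,

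$$E\big(WF(s_0)\big)=\int F\,d\mu,\qquad E\big(W^2F(s_0)\big)=\int\frac{w+N_0-1}{N_0}\,F\,d\mu .$$

The first identity gives unbiasedness. In the second, take $F(x)=E\big(\sum_i(X_i/N)^2\mid s_0=x\big)\le1$. By (10), the right side is at most

$$\frac M{N_0}+\Big(1-\frac1{N_0}\Big)\Big(\kappa+\frac{4(M-\kappa)}{\beta N}\Big).$$

Subtract $\kappa$ and multiply by $\overline L^2Q^2$. □

A term of order $1/N_0$ is unavoidable unless $w\equiv1$. The pixel estimates sum to $\overline LQW$, whose variance is $\overline L^2Q^2(M-1)/N_0$ for every $N$. When $M=\infty$ this weighting has infinite variance, so the scenes of Section 5 need a different start.

Fix $t>0$ and let $u=\min(1,t/f)$. Obtain $s_0$ by drawing paths from $\nu$ until one is accepted, each with probability $\min(f,t)/t$. Let $\hat b$ be the average of $\min(f,t)$ over $N$ fresh draws from $\nu$, and set

$$\tilde L=\frac{Q\,\hat b\,X}{\sum_{n<N}u(s_n)}.$$

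This normalization is an instance of bridge sampling [12]. The estimate is biased in general. We bound its error after clamping to the largest displayable value $L_{\max}$.

**Theorem 7** *For the mutations of Section 5, with $\int\tau\,d\mu<\infty$ and any fixed $L_{\max}<\infty$,*

$$E\big(\min(\tilde L,L_{\max})-\min(L,L_{\max})\big)^2=O(1/N).$$

**Proof.** Let $\bar u=\int u\,d\mu>0$, so that $\int\min(f,t)\,d\nu=\overline L\bar u$. The seed has law $u\mu/\bar u\le\mu/\bar u$. Mean squared errors along the chain are therefore at most $1/\bar u$ times their equilibrium values. By Theorem 4 and the boundedness of $\min(f,t)$, the vector

$$\Big(\hat b,\ \frac XN,\ \frac1N\sum_{n<N}u(s_n)\Big)$$

has mean squared distance $O(1/N)$ from $(\overline L\bar u,\pi,\bar u)$.

The map $(x_1,x_2,x_3)\mapsto\min(Qx_1x_2/x_3,L_{\max})$ takes the value $\min(L,L_{\max})$ at that point. It is Lipschitz nearby, and bounded for $x_1,x_2\ge0$ and $x_3>0$. Its deviation from that value is thus at most a constant times the distance from the point. □

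## 7 Discussion

### Comparison with earlier bounds

For the independence sampler, the upper bound of [3, Proposition 2] on the asymptotic variance of the count is $(2/a)\int h^2\rho^{-1}d\mu-v$, where $\rho$ is the acceptance probability and $a$ is its mean. If $w$ is constant on its support, this equals $(2M^2-1)v$. Theorem 1 gives the exact value $(2M-1)v$. More generally, Theorem 2 is linear in the second moments of the path tracer for every scene.

Bounds based on a spectral gap cannot give Theorem 5(a) when $\epsilon=0$. If only the level mutations are used, the probability of leaving $x$ is at most $\sum_jc_j\min(1,2^j/w(x))$. This tends to zero as $w(x)\to\infty$. The sets $\{w>t\}$ then have arbitrarily small mass and exit probability, so the gap is zero.

### Small light sources

Ashikhmin et al. [2] argued informally that MLT should remain stable as a light source shrinks. Theorem 5(a) proves such a statement for multiscale mutations under (S1) and (S2). Its constant is independent of $\epsilon$, whereas (S2) gives $M\gtrsim\epsilon^{k-2\gamma}$, which diverges as $\epsilon\to0$ when $\gamma>k/2$.

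The model case is a point light in fog, where the single-scattering contribution grows like the inverse square of the distance to the light. Here $d=k=3$ and $\gamma=2$. Path tracing has infinite variance, reversible MLT with large steps and bounded proposals has variance $\Theta(N^{-1/2})$, and multiscale MLT has variance $\Theta(1/N)$.

### Limits of the analysis

Inequality (7) compares equal numbers of samples, and its path tracer chooses the pixel at random. No such bound can hold against a tracer stratified by pixel, whose variance may be zero. We have assumed a box filter, the counting estimator, and mutation rules that do not adapt to the history of the chain. Many implementations depart from these assumptions [15].

Section 5 also assumes a fixed dimension and exact arithmetic. Its constant $K'$ depends on $d$, and the exponent $4d+3$ has not been optimized. Condition (S2) excludes bright features that are isolated from their surroundings across a wide range of scales. Theorems 1–4 still apply to such scenes under their own hypotheses, but we prove no advantage over path tracing there.
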